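# $D+1$ data points make deep sampled ReLU networks $L^p$-universal on the cube for $D\ge3$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sampled network, every hidden neuron is built from the hidden representations of two data points. Bolager et al. proved universal approximation when these points may be chosen anywhere in the input space, depending on the target. We fix a finite data set in advance and ask how small it can be. We consider scalar ReLU networks of unrestricted depth and width, in which a pair may be used repeatedly.

On $[0,1]^D$, the least number of points that gives density in $L^p$, $1\le p<\infty$, is exactly $D+1$ for $D\ge3$. It is four for $D=2$, and no finite set suffices for $D=1$. For $D\ge2$, an explicit set of $D+2$ points gives density in the uniform norm on the cube. This is optimal for $D=2$ and within one of optimal otherwise. On every input space of the original universality theorem with $D\ge2$, a suitable set of $4D-1$ points suffices. These are existence results and come without approximation rates.

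## 1 Introduction

The sampled networks of Bolager et al. [1] have no free real parameters in their hidden layers. A neuron is specified by two data points, and its weight is the rescaled difference of their images under the preceding layers. The universality theorem in [1] copies an ordinary network neuron by neuron, using new points for each direction and bias. It therefore needs an unlimited supply of points. The sampling algorithm of [1], however, has only a finite training set.

With $M$ points, a layer contains at most $M(M-1)$ different neurons, however wide it is. This suggests that every finite data set imposes an error that no architecture can remove. We show that it need not. The result bears on three aspects of sampled networks.

**Size of the data set.** At least $D+1$ points are needed for the first layer to see every input direction. For $D\ge3$, the origin and the $D$ unit vectors already suffice to approximate every function in $L^p([0,1]^D)$, $p<\infty$.

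**Role of depth.** In the deep construction of [1], the early layers only preserve information. Here they do the computation. Repeating a neuron changes the inner product from which the next layer is built, and we turn this effect into an instruction set. At bounded depth, no finite data set is universal on the cube.

**Interpretation of the sampled points.** The same few points serve for all targets. Knowing which points a deep sampled network uses therefore need not reveal which function it computes.

## 2 Related work

**Regarding sampled networks,** weights built from data pairs were proposed by Galaris et al. [3]. The closest result to ours is [1, Theorem 1], which proves universality at every fixed depth with pairs from a continuum. Pieper et al. [7] study other data-driven weight distributions for shallow networks. We know of no earlier universality theorem for sampled networks over a fixed finite data set.

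**Regarding narrow networks,** Hanin and Sellke [4] showed that ordinary scalar ReLU networks need width exactly $D+1$ for uniform approximation on the cube. Kim et al. [5] showed that the minimal width in $L^p$ is $\max\{D,2\}$. Since $M$ points span at most $M-1$ dimensions, our bounds parallel theirs. Their constructions use arbitrary affine maps, which are not available here. We borrow two ideas: accumulating the output in one spare dimension [4], and encoding most of the input before decoding it [5, 6]. Our encoder adapts the successive cuts of [5].

**Regarding restricted building blocks,** Cai [2] obtains universality from a finite vocabulary of flow maps. Those maps are chosen by the designer and can be composed freely. Our layers are dictated by the data, and each one changes which layers can follow it. As in [2], we use a splitting in the style of the Lie product formula (Lemma 4). The counting of linear pieces in Theorem 3(4) is standard [8, 9].

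## 3 Mathematical framework

Let $\mathcal X\subset\mathbb R^D$ be compact and let $\phi(t)=\max\{t,0\}$. We write $\Phi^{(l)}$ for the output of hidden layer $l$, with $\Phi^{(0)}(x)=x$. The following is the ReLU case of [1, Definition 1], with the pairs restricted to a given set.

**Definition 1.** Let $A\subset\mathcal X$ be finite. A network is *sampled over $A$* if every neuron of every hidden layer $l$ has the form
$$
x\mapsto\phi\left(\frac{\langle \Phi^{(l-1)}(b)-\Phi^{(l-1)}(a),\ \Phi^{(l-1)}(x)-\Phi^{(l-1)}(a)\rangle}{\|\Phi^{(l-1)}(b)-\Phi^{(l-1)}(a)\|^2}\right),
$$
where $a,b\in A$ and the denominator is nonzero. We denote by $\mathcal F(A)$ the set of real affine functions of the last hidden layer of such networks, over all depths and widths.

Pairs may repeat, as they do in [1, Algorithm 1], which draws with replacement. The set $A$ only supplies the hidden weights. The choice of pairs and the output layer may depend on the whole target function.

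**Theorem 1.** *Let $D\ge2$.*

1. *Let $\mathcal X=[0,1]^D$, and let $A$ consist of the $D+2$ points $0$, $\frac12e_1$, $e_1$ and $\frac12e_1+e_j$, $2\le j\le D$. Then $\mathcal F(A)$ is dense in $C(\mathcal X)$.*
2. *Let $\mathcal X=\{x:\operatorname{dist}(x,\mathcal X')\le\epsilon_I\}$, with $\mathcal X'$ nonempty and compact and $\epsilon_I>0$. Then $\mathcal F(A)$ is dense in $C(\mathcal X)$ for some $A\subset\mathcal X$ with $4D-1$ points.*

*Sketch of proof:* The first layers embed $\mathcal X$ into two facets of a simplex whose vertices are data points. We show that further layers can move mass between two barycentric coordinates, in an amount controlled by a third. Such transfers lift the image slightly off the two facets, by a height that encodes the target. The last layer reads this height. The proof is completed in Appendix A.4.

Part (2) covers all input spaces of [1, Theorem 1] with $D\ge2$. In $L^p$ we can dispense with the spare dimension.

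**Theorem 2.** *Let $D\ge3$, and assume one of the following:*

1. *$\mathcal X=[0,1]^D$ and $A=\{0,e_1,\dots,e_D\}$;*
2. *$\mathcal X$ is a $D$-simplex whose dihedral angles are all acute, and $A$ is its vertex set.*

*Then $\mathcal F(A)$ is dense in $L^p(\pi)$ for every $1\le p<\infty$ and every Borel probability measure $\pi$ on $\mathcal X$.*

*Sketch of proof:* We cut the simplex into thin wedges and collapse them onto a facet one at a time. The index of each wedge is recorded in the order of magnitude of another coordinate. Outside a set of small measure, the target is then close to a function on that facet, and the preceding construction applies. See Appendix A.5.

Case (2) is an open condition on the simplex, so exact right angles are not essential. The next theorem gives the obstructions. From here on, $L^p$ without a specified measure refers to Lebesgue measure.

**Theorem 3.** *Let $A\subset[0,1]^D$ have $M$ points. Then $\mathcal F(A)$ is not dense in $L^1([0,1]^D)$ in each of these cases:*

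1. *$A$ lies in a hyperplane, in particular if $M\le D$;*
2. *$D=1$;*
3. *$D=2$ and $M=3$.*

*Moreover, for every $D$ and $M$:*

4. *each $\Phi\in\mathcal F(A)$ with $L$ hidden layers satisfies $\|\Phi-x_1^2\|_{L^1}\ge M^{-4L}/16$.*

*Sketch of proof:* In cases (2) and (3), the network either stays affine on the convex hull of $A$ or puts the data points in an order that no later layer can change. This order forces it to be affine along certain segments. See Appendix A.6.

**Corollary 1.** *The least cardinality of a set $A\subset[0,1]^D$ for which $\mathcal F(A)$ is dense is as follows.*

| | $D=1$ | $D=2$ | $D\ge3$ |
|---|---|---|---|
| $L^p([0,1]^D)$, $1\le p<\infty$ | no finite set | $4$ | $D+1$ |
| $C([0,1]^D)$ | no finite set | $4$ | $D+1$ or $D+2$ |

## 4 Conclusion

On the cube in dimension at least three, the obvious linear-algebraic bound is the exact number of data points needed for $L^p$-universality. Depth and repeated neurons can replace every further point.

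Three questions remain. We have not decided between $D+1$ and $D+2$ in the uniform norm for $D\ge3$. Our construction takes nested limits and gives no useful upper bound on depth or width, so it does not imply that random sampling finds these networks efficiently. Finally, our data sets are chosen, and we do not know whether a random finite subset of the cube is universal.

# Appendix

## A Complete proofs

The argument has four stages.

1. We derive elementary operations from repeated neurons (A.1).
2. We combine them into transfers on a simplex (A.2).
3. We approximate every continuous function on two facets (A.3).
4. We deduce Theorems 1 and 2 (A.4, A.5).

The lower bounds in A.6 are independent of these stages.

### A.1 Reachable states

**Definition 2.** A *state* is a finite tuple $F=(F_1,\dots,F_n)$ of continuous functions on $\mathcal X$. It is *reachable* if, after replacing some entries $F_i$ by $1-F_i$, it is a uniform limit of last hidden layers of networks sampled over $A$.

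Reachability is preserved by uniform limits, by permuting or deleting entries, and by the flips $F_i\mapsto1-F_i$. Every affine function of a reachable state belongs to the uniform closure $\overline{\mathcal F(A)}$.

For weights $\omega_i>0$ and $a,b\in A$ with $F(a)\ne F(b)$, put
$$
[a,b]=\phi\left(\frac{\sum_i\omega_i\,(F_i(b)-F_i(a))\,(F_i-F_i(a))}{\sum_i\omega_i\,(F_i(b)-F_i(a))^2}\right).\tag{1}
$$
If $t$ is the preactivation in (1), then $[b,a]=\phi(1-t)$, whose flip is $\min\{t,1\}$.

**Lemma 1.** *Let $F$ be reachable. Give its entries positive weights and split them into blocks, ordered from light to heavy. For each pair with $F(a)\neq F(b)$, compute (1) using only the heaviest block in which $a$ and $b$ differ. Every finite tuple of the resulting functions is reachable.*

*Proof.* Suppose first that there is one block. Repeating the $i$th neuron $\omega_i$ times makes (1) a neuron of the next layer. Formula (1) is unchanged by flips and by a common scaling of the weights, and it is continuous in $(F,\omega)$. This gives the claim for all reachable states and positive weights.

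For several blocks, multiply the weights in block $r$ by $N^r$ and let $N\to\infty$. Blocks in which $a$ and $b$ agree contribute exactly zero. ∎

A state is *triangular* with respect to $a_0,\dots,a_n\in A$ if

- $F_i(a_i)=1$ and $F_i(a_k)=0$ for $k<i$, and
- each entry is *one-sided*, meaning that $F_i\ge0$ on $\mathcal X$ or $F_i\le1$ on $\mathcal X$.

With singleton blocks in this order, $[a_0,a_i]=\phi(F_i)$ and $1-[a_i,a_0]=\min\{F_i,1\}$. One of these equals $F_i$, so each entry can be copied to the next layer.

**Lemma 2.** *Let $F$ be reachable and triangular. It remains so if $F_i$ is replaced by*

- *(a) $\alpha\phi(F_i)+(1-\alpha)\min\{F_i,1\}$, for $\alpha\in[0,1]$;*
- *(b) $\phi(F_i+cF_{i+1})$ or $\min\{F_i+cF_{i+1},1\}$, provided that either $c>0$ and $F_i(a_{i+1})>0$, or $c<0$ and $F_i(a_{i+1})<1$.*

*Proof.* Triangularity is clear. In each layer below, one block takes the place of the entries involved, and all other entries are singleton blocks. The members of that block are functions of the entries involved, so they are constant on $a_0,\dots,a_{i-1}$. The other entries can therefore still be copied.

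(a) The cases $\alpha\in\{0,1\}$ were noted above. Otherwise, first produce both $\phi(F_i)$ and $\min\{F_i,1\}$. In the next layer, put them in one block with weights $\alpha$ and $1-\alpha$. The preactivation of $(a_0,a_i)$ is the required function. It is one-sided, so one orientation of the pair reproduces it.

(b) Write $U=F_i$, $V=F_{i+1}$ and $(o,q,a)=(a_0,a_i,a_{i+1})$. Let $p=o$ if $c>0$, and $p=q$ if $c<0$. Then $\kappa=U(a)-U(p)$ has the sign of $c$.

Give the block $\{U,V\}$ the weights $(\varepsilon,1)$. The pair $(o,q)$ copies $U$, and $(p,a)$ has preactivation
$$
t=\frac{V+\varepsilon\kappa\,(U-U(p))}{1+\varepsilon\kappa^2}.
$$
Take $V'=\phi(t)$ if $V\ge0$, and $V'=\min\{t,1\}$ otherwise. Then $V'\to V$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, both $t(o)$ and $t(q)$ lie in $[0,1]$, so
$$
d:=V'(q)-V'(o)=\frac{\varepsilon\kappa}{1+\varepsilon\kappa^2}.
$$

In a second layer, give $\{U,V'\}$ the positive weights $(1,c/d)$. The preactivation of $(o,q)$ is
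$$
\frac{U+c\,(V'-V'(o))}{1+cd},
$$
which tends to $U+cV$. The preactivation of $(o,a)$ tends to $V$, because $c/d\to\infty$. Choose the orientations and let $\varepsilon\to0$. ∎

Part (b) does not allow addition when $F_i(a_{i+1})=0$. A third entry removes this restriction, because two subtractions combine to an addition.

**Lemma 3.** *Let $u,r,z$ be consecutive entries of a reachable triangular state, with associated points $a_u,a_r,a_z$. Assume $u,z\ge0$, $0\le r\le1$, $r(a_z)=0$ and $u(a_r)<1$. Then $u$ may be replaced by $u+cz$ for every $c>0$.*

*Proof.* Using Lemma 2, make three replacements in turn:

1. replace $r$ by $r-\varepsilon z$, which is at most $1$;
2. replace $u$ by $u_\varepsilon=\phi(u-\varepsilon(r-\varepsilon z))$;
3. replace $r-\varepsilon z$ by $r_\varepsilon=\phi(r-\varepsilon z)$.

Since $r_\varepsilon(a_z)=0$, the state stays triangular when $r_\varepsilon$ and $z$ are interchanged. Since $u_\varepsilon(a_z)\ge\varepsilon^2$, Lemma 2(b) now adds $cz$ to $u_\varepsilon$. Let $\varepsilon\to0$. ∎

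A *star* is a state with $n\ge3$ entries, all with values in $[0,1]$, such that $F_i(a_k)=\delta_{ik}$ for $0\le k\le n$. It is triangular in every order. Put one entry $u$ of a reachable star first and apply Lemma 3 repeatedly. This shows that the replacement
$$
u\ \longmapsto\ u+\sum_j s_jz_j,\qquad s_j\in[0,1],\tag{2}
$$
preserves reachability, where the $z_j$ are the other entries. Coefficients equal to $1$ are obtained as limits.

We next allow coefficients outside $[0,1]$, in a way that can be undone. Write a reachable star as $(u,v,y_1,\dots,y_m)$, with points $o,q,a,b_1,\dots,b_m$. For $s\in(0,1)^m$ put $V_s=v+\langle s,y\rangle$.

Call a function $U$ *free* if $0<U(a)<1$ and, for some $s\in(0,1)^m$, the state $(U,V_s,y)$ is reachable and triangular with respect to these points. It then has this property for every such $s$. Indeed, $V_s(b_j)=s_j\in(0,1)$, so after placing $y_j$ directly behind $V_s$, Lemma 2(b) changes $s_j$ in either direction. Letting $s\to0$ shows that $(U,v,y)$ is reachable.

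**Lemma 4.**

1. *The function $u+\tau V_s$ is free for $0<\tau<1$.*
2. *The operation of Lemma 2(a) preserves freeness.*
3. *Let $U$ be free, and let $\ell$ be a linear form in $(v,y)$ with $0<(U+\ell)(a)<1$. If $U\ge0$, then $\phi(U+\ell)$ is free. If $U\le1$, then $\min\{U+\ell,1\}$ is free.*

*Proof.* (1) By (2), the state $(u,V_s+\varepsilon u,y)$ is reachable. Put its first two entries in the lightest block, with weights $(1,\tau/\varepsilon)$, and make the $y_j$ singleton blocks. Then
$$
[o,q]=\frac{u+\tau(V_s+\varepsilon u)}{1+\tau\varepsilon},\qquad[o,a]=V_s+\varepsilon u,\qquad[o,b_j]=y_j.
$$
Let $\varepsilon\to0$.

(2) The operation does not change $U(a)$.

(3) The forms $V_s$ span all linear forms in $(v,y)$. Write $\ell$ as a finite sum $\sum_kc_kV_{s^{(k)}}$. Suppose $U\ge0$. Add the terms $c_kV_{s^{(k)}}/N$ in turn, for $N$ rounds, applying $\phi$ after each addition.

The partial sums $\ell_r$ stay within $O(1/N)$ of the segment from $0$ to $\ell$. For large $N$, the value at $a$ therefore stays in $(0,1)$, and Lemma 2(b) permits every step. By induction the result is
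$$
\ell+\max\Big\{U,\ \max_r(-\ell_r)\Big\}.
$$
The last partial sum is $\ell$, and $U\ge0$. Hence the result converges uniformly to $\ell+\max\{U,-\ell\}=\phi(U+\ell)$.

If $U\le1$, truncate at $1$ instead. The result is $\ell+\min\{U,\min_r(1-\ell_r)\}$, which converges to $\min\{U+\ell,1\}$. ∎

### A.2 Transfers on a simplex

Let $n\ge3$ and $\Delta=\{\lambda\in[0,1]^{n+1}:\lambda_0+\dots+\lambda_n=1\}$.

**Definition 3.** A *simplicial state* is a continuous map $\lambda:\mathcal X\to\Delta$ with $\lambda_i(a_k)=\delta_{ik}$ for some $a_0,\dots,a_n\in A$, such that the star $(\lambda_l)_{l\ne i}$ is reachable for some $i$.

This star is then reachable for every $i$. To see this, use (2) to replace $\lambda_j$ by $\sum_{l\ne i}\lambda_l=1-\lambda_i$, and flip.

**Lemma 5.** *Let $z=(z_1,\dots,z_n)$ be a reachable star that is injective on $\mathcal X$. There is an injective simplicial state $\lambda$ with the same points and with $\lambda_i\le z_i$ for $1\le i\le n$.*

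*Proof.* Use the notation of Lemma 4. The function $U=\min\{u+\tau V_s,1\}$ is free. Subtract $ny_1$, apply Lemma 2(a) with $\alpha=1-1/n$, and add $y_1$. All intermediate functions are at most $1$, and the result is $\max\{U-(n-1)y_1,\ U/n\}$.

Letting $\tau\to0$, we see that for any $i\ne k$ we may replace $z_i$ by
$$
\max\{z_i-(n-1)z_k,\ z_i/n\}.
$$
This gives another star and does not increase $z_i$. It preserves injectivity, since it is strictly increasing in $z_i$.

Apply it once for every ordered pair $(i,k)$, and call the resulting entries $\lambda_1,\dots,\lambda_n$. Entries only decrease, so
$$
\lambda_i\le\max\{1-(n-1)\lambda_k,\ 1/n\}\qquad(i\ne k).
$$
At any point, either all entries are at most $1/n$, or some $i$ satisfies $(n-1)\lambda_k\le1-\lambda_i$ for all $k\ne i$. In both cases their sum is at most $1$. Set $\lambda_0=1-\sum_{i\ge1}\lambda_i$. ∎

**Definition 4.** Let $i,j,k$ be distinct indices, $c>0$, and $\theta,\sigma_l\in[0,1]$. A *transfer from $i$ to $j$* is the map $T:\Delta\to\Delta$ that moves the amount $\min\{\lambda_i,\theta g\}$ from coordinate $i$ to coordinate $j$, where
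$$
g=\min\Big\{c\lambda_k,\ \lambda_i+\sum_{l\ne i,j,k}\sigma_l\lambda_l\Big\}.
$$
We call $\theta g$ the *size* of the transfer. Transfers fix every vertex.

**Proposition 1.** *If $\lambda$ is a simplicial state and $T$ is a transfer, then $T\circ\lambda$ is a simplicial state.*

*Proof.* By taking limits, we may assume $0<\sigma_l<1$. Use the star $(\lambda_l)_{l\ne i}$ with $u=\lambda_j$, and let $v$ be an entry whose index is not $j$ or $k$. By Lemma 4(1) and (3), the nonnegative function
$$
U=\lambda_j+(1+c)\lambda_k+\sum_{l\ne i,j,k}(1-\sigma_l)\lambda_l
$$
is free. Since the coordinates sum to one,
$$
U-1=c\lambda_k-\lambda_i-\sum_{l\ne i,j,k}\sigma_l\lambda_l,
$$
and so $\phi(U-1)=c\lambda_k-g$. By Lemma 4(2), the nonnegative function
$$
(1-\theta)U+\theta\min\{U,1\}=U-\theta c\lambda_k+\theta g
$$
is free. By Lemma 4(3), so is $\lambda_j+\theta g+s\sum_{l\ne i,j}\lambda_l$ for $0<s<1$.

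Truncate at $1$, let $s\to1$, and flip. We obtain the reachable state consisting of $\phi(\lambda_i-\theta g)$ and $(\lambda_l)_{l\ne i,j}$. This is $T\circ\lambda$ with coordinate $j$ omitted. ∎

**Lemma 6.** *For every $j$, some injective composition of transfers into $j$ makes coordinate $j$ positive at all non-vertices and keeps positive coordinates positive.*

*Proof.* For each ordered pair of distinct $i,k\ne j$, transfer $\frac12\min\{\lambda_k,\lambda_i\}$ from $i$ to $j$. The new $\lambda_i$ is a strictly increasing function of the old one, and is at least half of it. The sum $\lambda_i+\lambda_j$ and the other coordinates are unchanged, so each transfer is injective. A non-vertex with $\lambda_j=0$ has two other positive coordinates, so one of the transfers has positive size there. ∎

### A.3 Approximation on two facets

Call $R\in C(\Delta)$ *realizable* if $R\circ\lambda\in\overline{\mathcal F(A)}$ for every simplicial state $\lambda:\mathcal X\to\Delta$. By Proposition 1, if $R$ is realizable and $T$ is a composition of transfers, then $R\circ T$ is realizable.

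We cannot assume that sums of realizable functions are realizable. The next lemma therefore produces everything we need in a single layer.

**Lemma 7.** *For $C>2$, every linear combination of $\lambda_0,\dots,\lambda_n$, $\min\{\lambda_1,\lambda_2\}$ and $\min\{C\lambda_3,\lambda_0\}$ is realizable.*

*Proof.* Start from the star $(\lambda_1,\lambda_3,\lambda_0,\lambda_4,\dots,\lambda_n)$. By (2) and Lemma 2(b), we may replace its first two entries by
$$
U=\lambda_1+\tfrac34\lambda_0+\tfrac12\sum_{l\ge4}\lambda_l\ \ge0,\qquad Y=\lambda_3-\lambda_0/C\ \le1.
$$
Make $\{U,Y,\lambda_0\}$ the lightest block, with weights $(8,C,\rho)$, where $\rho=\frac12-\frac1C>0$. The remaining entries are singleton blocks. The values of $(U,Y,\lambda_0)$ at $a_2,a_1,a_3,a_0$ are, in this order,
$$
(0,0,0),\qquad(1,0,0),\qquad(0,1,0),\qquad(\tfrac34,-\tfrac1C,1).
$$
Hence $[a_2,a_1]=U$, $[a_3,a_2]=1-Y$, and $[a_2,a_l]=\lambda_l$ for $l\ge4$. Also, $[a_3,a_0]$ is a positive multiple of
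$$
6U+(C+1)(1-Y)+\rho\lambda_0\ \ge0.
$$
Every coordinate of $\lambda$ is an affine function of these neurons.

The same layer contains
$$
[a_2,a_3]=\phi(Y)=\lambda_3-C^{-1}\min\{C\lambda_3,\lambda_0\}.
$$
Finally, $2U+Y-\rho\lambda_0=1+\lambda_1-\lambda_2$, which gives
$$
[a_0,a_1]=\phi(\lambda_1-\lambda_2)=\lambda_1-\min\{\lambda_1,\lambda_2\}.\qquad∎
$$

**Proposition 2.** *Let $\Sigma=\{\lambda\in\Delta:\lambda_1\lambda_2=0\}$. The restrictions of realizable functions to $\Sigma$ are dense in $C(\Sigma)$.*

*Proof.* Apply Lemma 6 with $j=0$ and then with $j=3$. This maps $\Sigma$ homeomorphically onto a compact set $K\subset\Sigma$. The set $K$ contains the vertices, and $\lambda_0,\lambda_3>0$ at all its other points. It suffices to approximate continuous functions on $K$.

Up to an arbitrarily small error, such a function is $\ell+f$, where $\ell$ is linear and $f$ vanishes near the vertices. Fix $\varepsilon>0$.

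*Step 1: a dense family.* For $c>0$ and $\sigma_l\in(0,1)$, consider
$$
g=\min\{c\lambda_3,\ \lambda_0+Q\},\qquad Q=\sum_{l\ne0,3}\sigma_l\lambda_l.\tag{3}
$$
We claim that some finite combination $G=\sum_r\beta_rg_r$ of these functions satisfies $|G-f|\le\varepsilon$ on $K$.

The ratios $w=(\lambda_l/\lambda_3)_{l\ne3}$ identify $\{\lambda_3>0\}\subset\Delta$ with $[0,\infty)^n$. Extend $f$ continuously to $\Delta$, with compact support in $\{\lambda_3>0\}$. As a function of $w$, the quotient $f/\lambda_3$ has compact support and vanishes at $0$.

The functions $E=\exp(-t(\lambda_0+Q)/\lambda_3)$, with $t>0$ and $Q$ as in (3), are exactly the functions $e^{-\langle\xi,w\rangle}$ with $\xi_0>\xi_l>0$ for $l\neq0,3$. They are closed under products, separate points, have no zeros, and vanish at infinity. By the Stone–Weierstrass theorem, some finite sum $\sum_k\gamma_kE_k$ is uniformly within $\varepsilon/3$ of $f/\lambda_3$.

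Evaluation at $w=0$ gives $|\sum_k\gamma_k|\le\varepsilon/3$. Thus $-\sum_k\gamma_k\lambda_3(1-E_k)$ is within $2\varepsilon/3$ of $f$. Moreover,
$$
\lambda_3(1-E)=\int_0^\infty t^2e^{-tc}\min\{c\lambda_3,\lambda_0+Q\}\,dc,
$$
where the left side is read as zero if $\lambda_3=0$. Riemann sums for this integral converge uniformly, which proves the claim.

*Step 2: storing $G$.* Let $c_r,Q_r$ be the data of $g_r$. Choose $C>\max\{2,\max_rc_r\}$ and put $H=\min\{C\lambda_3,\lambda_0\}$. Then
$$
\min\{c_r\lambda_3,\ H+Q_r\}=g_r.\tag{4}
$$
Since $H>0$ on the support of $f$ in $K$, we have $H+\eta f\ge0$ on $K$ for small $\eta>0$. Fix such an $\eta$ with all $\eta|\beta_r|\le1$, and let $0<\delta<1$.

For $j\in\{1,2\}$, let $Q_r^j$ be $Q_r$ without its $\lambda_j$ term. Define $T_j$ by the following transfers, in this order.

1. Transfer from $0$ to $j$ with size $\delta H$.
2. For each $\beta_r>0$, transfer from $0$ to $j$ with size $\delta\eta\beta_r\min\{c_r\lambda_3,\lambda_0+Q_r^j\}$.
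3. For each $\beta_r<0$, transfer from $j$ to $0$ with size $\eta|\beta_r|\min\{\delta c_r\lambda_3,\lambda_j+\delta Q_r^j\}$.

For $\lambda\in K$, let $\lambda'=T_2T_1\lambda$. Below, $o(1)$ refers to $\delta\to0$ at fixed $\eta$, uniformly on $K$. Every transfer has size $O(\delta)$, so all coordinates remain within $O(\delta)$ of their initial values. Of the coordinates $1$ and $2$, the map $T_j$ changes only coordinate $j$.

Suppose that initially $\lambda_j\le\sqrt\delta$, and let $h$ be the current coordinate $j$ divided by $\delta$. Up to errors $o(1)$, the three kinds of transfer act by
$$
h\mapsto h+H,\qquad h\mapsto h+\eta\beta_rg_r,\qquad h\mapsto\phi\big(h-\eta|\beta_r|\min\{c_r\lambda_3,h+Q_r\}\big),\tag{5}
$$
with coefficients evaluated at the initial point. In a transfer of the second kind, the size can exceed the available mass only if $\lambda_0=O(\delta)$. By compactness of $K$, the point is then within $o(1)$ of a vertex, where $g_r$ vanishes. So (5) holds in this case too.

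The maps in (5) are nondecreasing and $1$-Lipschitz in $h$. Their composition $\Psi_\lambda$ does not depend on $j$, and
$$
\lambda_j'/\delta=\Psi_\lambda(\lambda_j/\delta)+o(1).
$$
If instead $\lambda_j>\sqrt\delta$, then $\lambda_j'/\delta\ge\delta^{-1/2}-O(1)$. One of $\lambda_1,\lambda_2$ is zero, so in all cases
$$
\min\{\lambda_1',\lambda_2'\}/\delta=\Psi_\lambda(0)+o(1).
$$

Starting from $h=0$, every iterate after the first step is within $O(\eta)$ of $H$. By (4), each subtracted term in (5) is therefore $\eta|\beta_r|g_r+O(\eta^2)$. All additions precede all subtractions, and $\phi(\phi(s)-t)=\phi(s-t)$ for $t\ge0$. Hence
$$
\Psi_\lambda(0)=\phi(H+\eta G)+O(\eta^2).
$$

*Step 3: reading the result.* By Lemma 7, the function
$$
R(\lambda)=\ell(\lambda')+\frac1\eta\left(\frac{\min\{\lambda_1',\lambda_2'\}}{\delta}-H(\lambda')\right),\qquad\lambda'=T_2T_1\lambda,
$$
is realizable. Since $H+\eta f\ge0$, we have $|\phi(H+\eta G)-H-\eta f|\le\eta\varepsilon$ on $K$. Therefore
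$$
|R-\ell-f|\le\varepsilon+O(\eta)+o(1)\qquad\text{on }K.
$$
Choose $\eta$ small, and then $\delta$ small. ∎

### A.4 Uniform approximation

*Proof of Theorem 1.* It suffices to find an injective reachable star with $z_1z_2=0$. Lemma 5 then gives a simplicial state $\lambda$ that embeds $\mathcal X$ in $\Sigma$. For $f\in C(\mathcal X)$, extend $f\circ\lambda^{-1}$ continuously to $\Sigma$ and apply Proposition 2.

(1) The first-layer neurons based at $\frac12e_1$ are
$$
\phi(2x_1-1),\quad\phi(1-2x_1),\quad x_2,\ \dots,\ x_D.
$$
They form such a star, with $n=D+1\ge3$.

(2) Let $p,q\in\mathcal X$ realize the diameter. The point $p$ lies in a closed ball of radius $\epsilon_I$ contained in $\mathcal X$. It is the farthest point of that ball from $q$, so the center lies strictly between $p$ and $q$.

Definition 1 is invariant under similarities of the input. We may thus assume that the ball has center $0$ and radius $2$, and that $p=\alpha e_1$ and $q=-\beta e_1$ with $\alpha,\beta>0$. By the choice of $p$ and $q$, we have $-\beta\le x_1\le\alpha$ on $\mathcal X$. Set
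$$
A=\{0,p,q\}\cup\{\pm e_j,\pm2e_j:2\le j\le D\}.
$$
The first layer supplies
$$
z_1=\phi(x_1/\alpha),\qquad z_2=\phi(-x_1/\beta),\qquad\phi(\pm x_j),\qquad t_j^\pm=\phi(\pm x_j-1).
$$
With the $t_j^\pm$ placed last, this state is triangular with respect to $0,p,q,\pm e_j,\pm2e_j$. By Lemma 2(a), replace $\phi(\pm x_j)$ by $z_j^\pm=\min\{\phi(\pm x_j),1\}$.

Choose $c>0$ with $ct_j^\pm\le\frac12$ on $\mathcal X$. For each $j$ and each sign, apply Lemma 3 with $(u,r,z)=(z_j^\mp,z_1,t_j^\pm)$. These entries can be made consecutive, because the $z$-entries can be permuted among themselves, and so can the $t$-entries. Then delete all $t_j^\pm$.

As $x_j$ runs through the intervals separated by $-1$, $0$ and $1$, its two remaining entries equal
$$
(ct_j^-,1),\qquad(0,-x_j),\qquad(x_j,0),\qquad(1,ct_j^+).
$$
This is an injective path in $[0,1]^2$. We have obtained an injective star with $2D$ entries and $z_1z_2=0$. ∎

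### A.5 Approximation in $L^p$

**Lemma 8.** *In both cases of Theorem 2, there is an injective simplicial state with $n=D$.*

*Proof.* On the cube, the first layer supplies the star $(x_1,\dots,x_D)$, and Lemma 5 applies.

On the simplex, let $\lambda_i$ be the barycentric coordinates. We use the classical correspondence between acute simplices and graph Laplacians. Every symmetric matrix has a unique expansion
$$
B=\sum_{i<k}c_{ik}(a_k-a_i)(a_k-a_i)^T,\qquad c_{ik}=-\nabla\lambda_i^TB\,\nabla\lambda_k.
$$
Let $\mathcal C$ be the open convex cone on which all $c_{ik}$ are positive. The angle assumption says that $I\in\mathcal C$.

Suppose the current features $F_r$ are affine on $\mathcal X$, and that $G=\sum_r\omega_r\nabla F_r\nabla F_r^T$ satisfies $G^{-1}\in\mathcal C$. This holds for the input, with $G=I$. The preactivation of $(a_i,a_k)$ is a positive multiple of $\ell-\ell(a_i)$, where $\ell(x)=(a_k-a_i)^TGx$.

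Expand $G^{-1}$ as above, and pair the identity $G^{-1}\nabla\ell=a_k-a_i$ with $\nabla\lambda_r$. This gives
$$
\sum_{s\ne r}c_{rs}\big(\ell(a_r)-\ell(a_s)\big)=\delta_{rk}-\delta_{ri}.
$$
At a vertex that minimizes $\ell$, the left side is negative. That vertex is therefore $a_i$, and the neuron is affine on $\mathcal X$. Its gradient is a positive multiple of $G(a_k-a_i)$. Weighting these neurons lets us pass from $G$ to $GBG$ for any $B\in\mathcal C$.

Define $G_t$ by
$$
G_t^{-1}=(1-t)I+t\sum_{i\ge1}(a_i-a_0)(a_i-a_0)^T.
$$
This matrix lies in $\mathcal C$ for $t<1$. On any interval $[0,t_0]$ with $t_0<1$, compactness gives $G_t^{-1}G_{t'}G_t^{-1}\in\mathcal C$ whenever $|t-t'|$ is sufficiently small. Hence every $G_{t_0}$ is obtained after finitely many layers.

The vectors $a_i-a_0$ are orthonormal for $G_1$. Thus $[a_0,a_i]\to\lambda_i$ as $t_0\to1$, and $\lambda$ is a simplicial state. ∎

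*Proof of Theorem 2.* It suffices to approximate a continuous function $f$. Fix $\varepsilon>0$. By Lemmas 8 and 6, there is an injective simplicial state $\lambda$ with $\lambda_2,\lambda_3>0$ on $\mathcal X\setminus A$.

Choose $\gamma\in(0,1)$ such that $E_0=\{\lambda_2\ge\gamma,\ \lambda_3\ge\gamma\}$ satisfies $\pi(E_0\cup A)>1-\varepsilon$. On $E_0$, put $t=\lambda_1/\lambda_3\in[0,1/\gamma]$. Since $f\circ\lambda^{-1}$ is uniformly continuous, there is a partition $0=t_0<\dots<t_N=1/\gamma$ with the following property:

> If $x,x'\in E_0$ have the same coordinates $\lambda_2,\dots,\lambda_n$, and $t(x),t(x')$ lie in a common interval $[t_k,t_{k+1}]$, then $|f(x)-f(x')|<\varepsilon$.

For $r\ge1$, remove from $E_0$ the sets $\{t_r<t<t_r+\kappa\}$. They decrease to the empty set as $\kappa\to0$. For small $\kappa>0$, the remaining compact set $E$ therefore satisfies $\pi(E\cup A)>1-2\varepsilon$.

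*Encoding.* For $r=1,\dots,N$, apply two transfers:

1. from $1$ to $0$, with size $\min\{(t_r-t_{r-1})\lambda_3,\ \lambda_1\}$;
2. from $2$ to $0$, with size $(1-\gamma/2)\min\{\lambda_1/(\kappa\gamma),\ \lambda_2\}$.

On $E$, after the first transfer of round $r$, coordinate $1$ equals $\lambda_3\phi(t-t_r)$. This is either zero or at least $\kappa\gamma$. The second transfer thus multiplies coordinate $2$ by $\gamma/2$ if $t>t_r$, and does nothing otherwise.

On $E$, the final simplicial state $\mu$ satisfies
$$
\mu_1=0,\qquad\mu_2=(\gamma/2)^k\lambda_2,\qquad\mu_l=\lambda_l\quad(l\ge3),
$$
where $k=\#\{r\ge1:t_r<t\}$. The intervals $(\gamma/2)^k[\gamma,1]$ are disjoint, so $\mu$ determines both $k$ and $\lambda_2$. The points of $A$ are sent to distinct vertices, none of which lies in $\mu(E)$. Consequently, for $x,x'\in E\cup A$,
$$
\mu(x)=\mu(x')\quad\Longrightarrow\quad|f(x)-f(x')|<\varepsilon.
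$$

*Decoding.* By compactness, the same conclusion holds whenever $\mu(x)$ and $\mu(x')$ are sufficiently close. A partition of unity then gives $\tilde f\in C(\Delta)$ with $\|\tilde f\|_\infty\le\|f\|_\infty$ and $|\tilde f\circ\mu-f|\le\varepsilon$ on $E\cup A$. By Proposition 2, choose a realizable $R$ with $|R-\tilde f|\le\varepsilon$ on $\Sigma$.

It remains to control the exceptional set. Let $S_c$ be the transfer from $1$ to $0$ of size $\min\{c\lambda_3,\lambda_1\}$. It fixes $\mu(E\cup A)$. Since $\mu_3=\lambda_3>0$ outside $A$, each point $S_c\mu(x)$ is eventually constant and in $\Sigma$ as $c\to\infty$. The function $R$ is bounded on $\Delta$, so dominated convergence gives
$$
\lim_{c\to\infty}\int|R\circ S_c\circ\mu-f|^p\,d\pi\le(2\varepsilon)^p+2\varepsilon\,(2\|f\|_\infty+\varepsilon)^p.
$$
Each $R\circ S_c\circ\mu$ belongs to $\overline{\mathcal F(A)}$, and $\varepsilon$ was arbitrary. ∎

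### A.6 Lower bounds

**Lemma 9.** *Let $\mathcal P$ be a convex cone of functions on a set $Y$ with $A\subset Y\subset\mathcal X$. Assume that*

- *$\mathcal P$ contains the constants,*
- *all members of $\mathcal P$ are nondecreasing along one fixed ordering of $A$, and*
- *$\max\{P,P(a)\}$ and $\min\{P,P(a)\}$ belong to $\mathcal P$ for all $P\in\mathcal P$ and $a\in A$.*

*If all preactivations of one layer, restricted to $Y$, lie in $\mathcal P\cup-\mathcal P$, then so do all neurons of that layer and of every later layer.*

*Proof.* A preactivation vanishes at its base point $a\in A$, so the third assumption gives the claim for the neurons of that layer. Write these neurons as $\pm P_i$ with $P_i\in\mathcal P$. A preactivation of the next layer is a positive multiple of
$$
\sum_i\big(P_i(b)-P_i(a)\big)\big(P_i-P_i(a)\big).
$$
By the second assumption, the coefficients are all nonnegative or all nonpositive. The sum therefore lies in $\mathcal P\cup-\mathcal P$, and induction applies. ∎

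*Proof of Theorem 3.* The $L^1$ distance from $t^2$ to the affine functions on an interval of length $h$ is $h^3/16$.

(1) Every first-layer weight is parallel to the hyperplane. All networks are therefore constant in its normal direction, and such functions are not dense.

(2) Apply Lemma 9 to the nondecreasing continuous functions on $[0,1]$ that are affine between consecutive points of $A\cup\{0,1\}$. Every network lies in their span, which is finite-dimensional.

(3) By (1), we may assume that $A$ spans a triangle $Y$. Suppose $\Phi^{(l)}$ is affine on $Y$ and maps $A$ to an acute triangle. Then every preactivation of the next layer is nonnegative at the three vertices, so $\Phi^{(l+1)}$ is also affine on $Y$.

Hence either the whole network is affine on $Y$, or there are an $l\ge0$ and a labelling $A=\{b,o,c\}$ such that $\Phi^{(l)}$ is affine on $Y$ and
$$
\langle\beta,\gamma\rangle\le0,\qquad\beta=\Phi^{(l)}(b)-\Phi^{(l)}(o),\quad\gamma=\Phi^{(l)}(c)-\Phi^{(l)}(o).
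$$

In the second case, let $\mathcal P$ consist of the functions on $Y$ that satisfy $P(b)\le P\le P(c)$ and are affine on every segment starting at $o$. This cone satisfies the assumptions of Lemma 9 for the order $b,o,c$. It contains $\langle\gamma,\Phi^{(l)}\rangle$, $\langle-\beta,\Phi^{(l)}\rangle$ and their sum. Thus all preactivations of layer $l+1$ lie in $\mathcal P\cup-\mathcal P$.

In both cases, there is a vertex $o$ such that the network is affine on every segment in $Y$ starting at $o$. In polar coordinates about $o$, the function $\|x\|^2$ is a monic quadratic in the radius. Its $L^1(Y)$ distance from such networks is therefore bounded below by a positive constant depending only on $Y$ and $o$. There are only three choices of $o$.

(4) Restrict the network to a line parallel to $e_1$. Each layer has at most $M(M-1)$ distinct neurons, and each of them adds at most one breakpoint to an existing affine piece. The output thus has $N\le M^{2L}$ pieces. If their lengths are $h_1,\dots,h_N$, the error on this line is at least
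$$
\frac1{16}\sum_ih_i^3\ge\frac1{16N^2}\ge\frac{M^{-4L}}{16}.
$$
Integrating over the other coordinates completes the proof. ∎
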